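# Locating Stops for Demand Regions Along a Line—Quasi-Polynomial Time, Tight Under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bicriteria stop location problem when the population is spread over polygons and distances are Euclidean. The tracks form a polygonal line on which the positions covering any one customer are connected, as is always the case for a straight track. For all $k\le K$ we compute the largest population that $k$ stops can cover, with additive error $2^{-b}$, in time $(L+K+b)^{O(\log K)}$, where $L$ is the input length. Under the Exponential Time Hypothesis (ETH) this exponent is optimal up to a constant factor, even for a straight track and unit population density. The algorithm rests on a bound for ordered families of stationary points of Monge chains.

**Keywords:** stop location, demand regions, maximal covering, dynamic programming, Monge property

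## Introduction

A new stop on a bus or railway line brings more people within walking distance, but it costs money and delays everybody on board. Schöbel (2005) treats this trade-off as a bicriteria problem with finitely many demand points. She derives a finite dominating set. On a polygonal line where the positions covering each demand point are connected, she finds all efficient points in quadratic time; see also Hassin and Tamir (1991) and Kranakis et al. (2002). For one prescribed number of stops this is a fixed-link path problem in a Monge graph (Aggarwal, Schieber, and Tokuyama, 1994), for which Chi and Lian (2026) give an $O(n\log n)$ algorithm.

Settlements, however, are areas, and Schöbel (2005) closes by pointing to demand regions. Schöbel and Schröder (2003) study how to cover such regions completely, which is one end of the trade-off. Blanquero, Carrizosa, and G.-Tóth (2016) approach maximal covering with continuous demand on a network by mixed integer nonlinear programming. For partial covering of regions along a line we know of only two methods with a guarantee. A grid of candidates takes time exponential in the number of correct bits, and global optimization in $k$ variables takes time exponential in $k$. In this paper we determine the complexity of the problem under ETH.

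Let $\mathcal T$ be a simple polygonal line, parametrized by $T:[0,1]\to\mathbb R^2$ so that the edges are affine images of intervals of equal length. The demand regions are polygons, each with a constant positive density. They define a population measure $\mu$. A stop covers all points within Euclidean distance $r$. All data are rational, of total encoding length $L$. We assume throughout:

**(C)** For every point $d$ of a demand region, $\{x:\|T(x)-d\|\le r\}$ is empty or an interval $[\alpha(d),\beta(d)]$.

This is the assumption of Schöbel (2005). It always holds on a straight track.

**(BSL-R)** Find finite sets $S\subseteq\mathcal T$ that minimize $|S|$ and maximize $\mu(\mathrm{cover}(S))$.

Let $\mathrm{OPT}(k)$ be the largest population covered by at most $k$ stops. Every efficient point has the form $(k,\mathrm{OPT}(k))$. Since these values involve areas of circular segments, we ask for them to a prescribed number $b$ of bits.

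**Theorem 1.** Assume (C), and let $K\ge2$. In time $(L+K+b)^{O(\log K)}$ one can compute, for every $k\le K$, the value $\mathrm{OPT}(k)$ within $2^{-b}$ and at most $k$ stops covering at least $\mathrm{OPT}(k)-2^{-b}$.

**Theorem 2.** Assume ETH. No algorithm computes $\mathrm{OPT}(k)$ within $2^{-b}$ in time $f(k)(L+b)^{o(\log k)}$, for any computable $f$. None does so in time $N^{o(\log N)}$, where $N=L+k+b$. Both statements hold for a straight track and disjoint polygons of density one.

Thus, under ETH and with $k$ and $b$ in unary, the problem is neither polynomially solvable nor NP-hard. In particular, no candidate set that dominates up to $2^{-b}$ can be computed in polynomial time.

Several ideas are borrowed. Our halving argument parallels the bound of Gusfield (1980) for parametric shortest paths, shown to be tight by Carstensen (1983). The ordering of minimizers is classical (Aubry and Le Daeron, 1983). Lemmas 8 and 9 are an order-preserving planar variant of the analytic cell decompositions of Yomdin (2008) and Binyamini and Novikov (2019). The lower bound combines Chinese remainder encoding (Stockmeyer and Meyer, 1973) with a compute-and-uncompute recursion as in Bennett (1989).

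Section 1 proves Theorem 2. Section 2 writes the problem as a Monge chain, and Section 3 analyzes ordered solutions of such chains. Section 4 gives the dynamic program and proves Theorem 1. Section 5 lists open questions.

## 1. Hardness of the *e*-constraint problem

We show that about $2^j$ stops can evaluate a periodic function whose frequency is a product of $j$ given integers.

Let $\Phi(u)=\mathrm{dist}(u,\mathbb Z+\frac12)^2$. Its second derivative is 2, except that its slope jumps by $-2$ at each integer. A *scallop of order $q$* is a function
$$F(u)=c_0+c\sum_{z\in I}\Phi(u-z/q),\qquad I\subseteq\{0,\dots,q-1\},\quad c_0,c\in\mathbb Q .$$
A continuous periodic function is determined up to a constant by its second derivative and its slope jumps. This gives two facts.

- $\Phi(pu)$ is a scallop of order $p$, with $c=p$ and $I=\{0,\dots,p-1\}$.
- A 1-periodic function that interpolates values in $\{0,1\}$ linearly between the multiples of $1/q$ is a sum of three scallops of order $q$. Indeed, the hat function at 0 equals $\frac1q-\frac q2[\Phi(u+\frac1q)-2\Phi(u)+\Phi(u-\frac1q)]$.

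A *spring* is a piecewise quadratic $C^1$ function $\psi$ on $\mathbb R$ with $\psi''\in\{\kappa,2\kappa\}$ for some $\kappa>0$.

**Lemma 1.** Let $F$ be a nonconstant scallop of order $q$, and let $0<\eta\le1$. There are $A,B>0$ and a spring $\psi$ with $O(q)$ pieces such that
$$\Delta(x,y)=-A\Phi(x)+\psi(x-y)+B\Phi(y)-F(x)$$
satisfies $\Delta(x,y)\ge|x-y|/\eta-\eta$ for all $x,y$, and $\min_y\Delta(x,y)\le\eta$ for all $x$. All numbers are rational, of length linear in that of $c_0,c,q,\eta$.

*Proof.* Let $\bar F(u)$ be the average of $F$ over $[u,u+\theta]$, with $\theta<1/q$ so small that $|\bar F-F|\le\eta/2$. Then $\bar F$ is $C^1$, and $\bar F''$ takes two values $f$ and $f+\varphi$, where $\varphi>0$. For a large number $M$ put
$$2A=M-f,\qquad 2B=\frac{M(M+\varphi)}{M-\varphi}.$$
Let $G(u)=Au^2+\bar F(u+\frac12)$ on $[-\frac12,\frac12]$, and continue $G$ as a $C^1$ function with $G''=M+\varphi$ outside. Then $G''\in\{M,M+\varphi\}$, and $G(u)\ge Au^2+\bar F(u+\frac12)$ everywhere.

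The function $t(u)=u-G'(u)/(2B)$ has slope $2\varphi/(M+\varphi)$ or $\varphi/M$, respectively. So we may define
$$\psi(t(u))=G(u)-B(u-t(u))^2 .$$
Differentiation gives $\psi'(t(u))=G'(u)$. Hence $\psi$ is a spring with $\kappa=M(M+\varphi)/(2\varphi)$. Moreover, $t\mapsto\psi(t)+B(u-t)^2$ is stationary at $t(u)$, so
$$\psi(t)+B(u-t)^2\ge G(u)+B(t-t(u))^2.\tag{1}$$

Given $x$, let $n\in\mathbb Z+\frac12$ be nearest to $x$, and put $u=x-n$ and $y=x-t(u)$. Since $\Phi(y)\le(y-n)^2$, we get $\Delta(x,y)\le\eta/2$.

Given $x$ and $y$, let $n$ instead be nearest to $y$. Put $u=x-n$, $t=x-y$ and $e=u^2-\Phi(x)\ge0$. By (1),
$$\Delta(x,y)\ge Ae+B(t-t(u))^2-\eta/2 .$$
Since $|u|\le e+\frac12$, we have $|t(u)|\le C(1+e)/M$ with $C=|c|q+2\varphi$. Therefore
$$\frac{|t|}{\eta}\le B(t-t(u))^2+\frac1{4B\eta^2}+\frac{C(1+e)}{M\eta}.$$
The lower bound follows once $M$ exceeds a fixed polynomial in $C$, $|f|$ and $1/\eta$. □

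A *spring chain* is a function
$$E(x)=\sum_{i=1}^kU_i(x_i)+\sum_{i=1}^{k-1}\psi_i(x_i-x_{i+1})$$
in which the $U_i$ are sums of scallops and the $\psi_i$ are springs. Write $\mathrm{len}(x)=\sum|x_i-x_{i+1}|$. We say that $E$ *$\eta$-imitates* a function $f$ if

1. $E(x)\ge f(x_1)-\eta+\mathrm{len}(x)/\eta$ for all $x$, and
2. every $x_1$ extends to some $x$ with $E(x)\le f(x_1)+\eta$.

Such an extension necessarily has $\mathrm{len}(x)\le2\eta^2$.

**Lemma 2.** Let $F$ be a scallop of order $q$, and let $N=p_1\cdots p_j$ be a product of positive integers. Then $x\mapsto F(Nx)$ is $\eta$-imitated by a spring chain with at most $2^j$ variables. The chain can be built in time polynomial in $2^j$, $q$, the $p_i$, and the encoding lengths of $F$ and $\eta$.

*Proof.* If $j=0$ or $F$ is constant, one variable suffices. Otherwise apply Lemma 1 with $\eta/2$. Let $H$ be a Lipschitz constant of $(F+A\Phi)(Nx)$, and put $1/\varepsilon=H+8/\eta$.

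The functions $-A\Phi(Nx)$ and $B\Phi(Nx)$ are scallops of order $p_j$ evaluated at $p_1\cdots p_{j-1}x$. By induction they are $\varepsilon$-imitated by chains $E_1$ and $E_2$. Let $x$ and $x'$ be the first and last variable of $E_1$, and let $y$ be the first variable of $E_2$. Put $E=E_1+\psi(N(x'-y))+E_2$.

The sum $-A\Phi(Nx)+\psi(N(x'-y))+B\Phi(Ny)$ differs from $F(Nx)+\Delta(Nx',Ny)$ by at most $H|x-x'|$. This gives condition 1. For condition 2, extend $x$ through $E_1$, choose $y$ by Lemma 1, and extend $y$ through $E_2$. The excess is at most $\eta/2+2\varepsilon+2H\varepsilon^2\le\eta$.

Each level of the recursion multiplies the encoding lengths by a constant and adds $O(\log N)$. This gives the time bound. □

**Lemma 3.** Let $E$ be a spring chain with $k$ variables, and let $W=[-1,2]$. In polynomial time one can construct rationals $\rho>0$ and $E_0$, and an instance with a straight track and disjoint polygons of density one, such that
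$$\Bigl|E_0-\mathrm{OPT}(k)/\rho^2-\min_{W^k}E\Bigr|\le\tfrac1{10}.$$

*Proof.* The track is the segment $[0,30(k+1)]$ of the horizontal axis, and $r=25$. In this proof positions are given by their abscissa.

Consider an interval $[\alpha_0,\beta_0]$ with integer ends and length 14 or 30. It belongs to one point on each side of the track, at height 24 or 20. At this point the map $d\mapsto(\alpha(d),\beta(d))$ has a rational differential. Its inverse has determinant $\pm J$, with $J=7/48$ or $J=3/8$.

To *place* a polygon of the $(u,v)$-plane with scales $\sigma,\sigma'>0$, we apply this inverse to $(\rho\sigma u,\rho\sigma'v)$ and add the base point. Areas are multiplied by $\rho^2J\sigma\sigma'$. To first order, the point $(u,v)$ receives the *ideal* interval $[\alpha_0+\rho\sigma u,\ \beta_0+\rho\sigma'v]$. We first argue with ideal intervals and small $\rho$, and measure area in units of $\rho^2$.

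Let $\kappa_i$ belong to $\psi_i$. Define $\sigma_1=1$ and $\frac38\sigma_i\sigma_{i+1}=\kappa_i$. Write a position near $30i$ as $30i+\rho\sigma_ix_i$.

*Springs.* At $[30i,30i+30]$, with scales $\sigma_i,\sigma_{i+1}$, place $W^2$ above the track. Below the track place the strips $\{(u,v)\in W^2:\psi_i''(u-v)=2\kappa_i\}$. Stops with $x_i,x_{i+1}\in W$ miss the area
$$\int_{x_i}^2\int_{-1}^{x_{i+1}}\psi_i''(u-v)\,dv\,du=\psi_i(x_i-x_{i+1})-\psi_i(x_i+1)-\psi_i(2-x_{i+1})+\psi_i(3).$$

*Single variables.* Put $\tilde U_i(x)=U_i(x)+\psi_i(x+1)+\psi_{i-1}(2-x)$, with $\psi_0=\psi_k=0$. Take $C>|\tilde U_i'|$ on $W$. At $[30i-14,30i]$, with second scale $\sigma_i$, place
$$\{v\in W,\ 0\le u\le\tilde U_i'(v)+C\}\ \cup\ [0,H]\times[2,3].$$
At $[30i,30i+14]$, with first scale $\sigma_i$, place
$$W\times[0,C]\ \cup\ [-2,-1]\times[0,H].$$
In both cases choose the other scale so that $J\sigma\sigma'=1$. A stop with $x_i\in W$ misses $\tilde U_i(x_i)$ plus a constant. So for $x\in W^k$ the covered area is $E_0-E(x)$, for a known constant $E_0$.

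Call the rectangles with side $H$ heavy, and let $H$ exceed the total area of everything else. An optimal solution then has exactly one stop in each zone $(30i-15,30i+15)$. If $2<x_i\le3$, moving this stop to $x_i=2$ loses nothing. If $x_i>3$, the move gains a heavy rectangle and loses no heavy area. The case $x_i<-1$ is symmetric. Hence the ideal optimum is $E_0-\min_{W^k}E$.

Finally, let $M\ge1$ bound all $|\sigma u|$ and $|\sigma'v|$. It does not depend on $\rho$. True and ideal endpoints differ by $O(\rho^2M^2)$. So for any $k$ stops, the true and ideal covered areas differ by $O(k^2\rho^3M^3)$. Taking $\rho$ to be a small multiple of $k^{-2}M^{-3}$ makes this at most $\rho^2/10$ and makes the polygons disjoint. □

*Proof of Theorem 2.* In the multicolored clique problem we are given $m\ge3$ classes of at most $n$ vertices each, and seek a clique meeting every class. Number the vertices of each class from 0. Choose distinct primes $p_1,\dots,p_m$ in $[n,2^mn]$, with product $\Pi$.

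For $i<j$ let $F_{ij}$ be 1-periodic and linear between the multiples of $1/(p_ip_j)$. Its value at $z/(p_ip_j)$ is 0 if vertex $z\bmod p_i$ of class $i$ and vertex $z\bmod p_j$ of class $j$ exist and are adjacent, and is 1 otherwise. The function
$$f(x)=\sum_{i<j}F_{ij}\Bigl(\frac{\Pi}{p_ip_j}x\Bigr)$$
is linear between the multiples of $1/\Pi$. By the Chinese remainder theorem, $\min f=0$ if a clique exists, and $\min f\ge1$ otherwise.

Split each $F_{ij}$ into three scallops, and $\varepsilon$-imitate the resulting $R=3\binom m2$ terms by Lemma 2. Identify the last variable of each chain with the first variable of the next. Let $H$ be the sum of the Lipschitz constants of the terms. The combined chain satisfies
$$E(x)\ge f(x_1)-R\varepsilon+(1/\varepsilon-H)\,\mathrm{len}(x),$$
and successive extension gives $E(x)\le f(x_1)+R\varepsilon+2HR\varepsilon^2$. For $1/\varepsilon=H+30R$ it therefore $\frac1{10}$-imitates $f$. Hence $\min_{W^k}E$ is within $\frac1{10}$ of $\min f$.

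By Lemma 3, computing $\mathrm{OPT}(k)$ within $\rho^2/10$ decides the clique problem. Here $k\le2^{O(m)}$ and $L+b\le2^{O(m)}n^{O(1)}$. Under ETH, multicolored clique has no $f(m)n^{o(m)}$ algorithm (Chen et al., 2006). This proves the first claim.

ETH also excludes time $2^{o(s)}$ for 3-SAT with $s$ clauses (Impagliazzo, Paturi, and Zane, 2001). Split the clauses evenly into $m=\lceil\sqrt s\rceil$ groups. Let the satisfying assignments of each group form a class, and join consistent assignments. Then $N=2^{O(\sqrt s)}$, so $N^{o(\log N)}=2^{o(s)}$. This proves the second claim. □

## 2. Chain formulations

From now on we assume (C). All constants in $O(\cdot)$ are absolute.

The *complexity* of a semi-algebraic set is the length of a quantifier-free description by integer polynomials. All coefficients are listed, so the complexity also bounds the degrees. A function is described by its graph, a vector of functions by its components, and a piecewise polynomial function by its semi-algebraic pieces and their polynomials. We use the following facts for a fixed number of variables (Basu, Pollack, and Roy, 2006).

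- **(S1)** Quantifier elimination and cylindrical decomposition take polynomial time. So infima, derivatives, compositions and the choice of a point in each nonempty fiber raise the complexity only polynomially.
- **(S2)** A nonzero number of complexity $D$ has modulus between $2^{-D^{O(1)}}$ and $2^{D^{O(1)}}$.
- **(S3)** A function $f$ of complexity $D$ satisfies $G(z,f(z))=0$ for a nonzero squarefree polynomial $G$ of complexity $D^{O(1)}$.

View $G$ as a polynomial in its last variable. The product of its leading coefficient, its lowest nonzero coefficient and its discriminant is the *critical polynomial* of $f$. Along a holomorphic disc on which this polynomial has no zero, every root of $G$ is holomorphic, and either has no zero or vanishes identically.

Call $f$ *$\eta$-steady* on a disc with center $s_0$ if $|f(s)-f(s_0)|\le\eta|f(s_0)|$ there. The next lemma is a weak form of a classical estimate (Hayman, 1994).

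**Lemma 4.** Let $f$ be holomorphic on $|s|<R$ and algebraic of degree at most $p$. Suppose that $f$ has no zero or vanishes identically. If $0<\eta<1$ and $R\ge CpR_0/\eta$ for a suitable absolute constant $C$, then $f$ is $\eta$-steady on $|s|<R_0$.

*Proof.* Let $f$ be nonconstant and $|s|\le R/2$. By Bloch's theorem the image of $\log f$ contains a disc of radius $\Omega(R|f'(s)/f(s)|)$. Since $f$ takes no value more than $p$ times, this radius is $O(p)$. Hence $|f'/f|=O(p/R)$, and integration gives the claim. □

**Lemma 5.** Let $f:[0,1]\to[-2^b,2^b]$ have complexity $D$. There is a partition into $(D+b)^{O(1)}$ dyadic intervals such that each interval either has length $2^{-b}$ or carries a polynomial of degree $O(b)$ and complexity $b^{O(1)}$ within $2^{-b}$ of $f$.

*Proof.* Let $\Xi$ consist of the discontinuities of $f$ and the complex zeros of its critical polynomial. Bisect an interval $I$ as long as $|I|>2^{-b}$ and $\mathrm{dist}(I,\Xi)<D^c|I|$, for a large constant $c$. Only $D^{O(1)}$ intervals of each length are bisected.

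On a final interval longer than $2^{-b}$, Lemma 4 bounds $f$ by $2^{b+1}$ on the disc of radius $|I|$ about the midpoint. Truncate the Taylor series and round its coefficients. □

For $x,y\in[0,1]$ define, over the coverable demand,
$$g(x,y)=\mu\{x<\alpha,\ \beta<y\},\qquad g^-(y)=\mu\{\beta<y\},\qquad g^+(x)=\mu\{x<\alpha\}.$$
The value functions are
$$V_1=g^-,\qquad V_{k+1}(y)=\min_{x\in[0,1]}\bigl(V_k(x)+g(x,y)\bigr).$$

**Lemma 6.** We have $\mathrm{OPT}(k)=\mu(\mathrm{cover}(\mathcal T))-\min(V_k+g^+)$. The functions $g$, $g^\pm$ and $V_k$ are Lipschitz with constant $2^{L^{O(1)}}$. Piecewise polynomial approximations of $g$, $g^\pm$ and $\mu(\mathrm{cover}(\mathcal T))$ within $2^{-b}$ can be computed in time $(L+b)^{O(1)}$.

*Proof.* The sum $g^-(x_1)+\sum g(x_i,x_{i+1})+g^+(x_k)$ counts every missed interval at least once. If the $x_i$ are sorted, it equals the missed demand. This proves the formula. A moving disc sweeps area at a rate bounded by $2r$ times its speed, which gives the Lipschitz bound.

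For $y\le x$ we have $g(x,y)=0$. For $x<y$, the value $g(x,y)$ is the population within distance $r$ of $T([x,y])$, minus the population in the union of the discs about $T(x)$ and $T(y)$. By (C), the first quantity is a sum over the edges of $T([x,y])$ minus a sum over its inner vertices. The other functions decompose in the same way.

After triangulating the regions, each term is a multiple of an area bounded by $O(1)$ segments and arcs. Up to semi-algebraic case distinctions, such an area is given by $O(1)$ arithmetic operations, square roots and arcsines. The only variable denominator is $\|T(x)-T(y)\|$. When it is below the working precision, we identify the two discs. Finally, replace square root, reciprocal and arcsine by Taylor polynomials on intervals that shrink geometrically towards their singularities. □

For the analysis we need a smoother version of $g$. Let $\lambda\ge2$ and $\Lambda=2^\lambda$. Call $h:\mathbb R^2\to\mathbb R$ *$\lambda$-regular* if the following hold.

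- **(R1)** The partial derivatives of $h$ exist and are $\Lambda$-Lipschitz.
- **(R2)** The function $\omega=-\partial_1\partial_2h$ is continuous, at least $1/\Lambda$, and piecewise polynomial of complexity at most $\lambda$.
- **(R3)** For every $b\ge\lambda$, the partial derivatives are within $2^{-b}$, on $[-1,2]^2$, of semi-algebraic functions of complexity $b^{O(1)}$.

The positivity in (R2) is a strict Monge property.

**Lemma 7.** For $\varepsilon=2^{-b}$ there is an $(L+b)^{O(1)}$-regular function $h$ with $|h-g|\le2\varepsilon$ on $[0,1]^2$. Its value does not increase when both arguments are projected to $[0,1]$.

*Proof.* We need one observation. Let $f$ have complexity $D$ on a bounded planar set and vanish only on a null set. Then $\{|f|<\theta\}$ has area at most $2^{-b}$ for some $\theta=2^{-(D+b)^{O(1)}}$. To see this, take an algebraic curve containing the zeros and discontinuities of $f$ and the boundary of its domain. The part of the domain within $\delta$ of this curve has area at most $2^{D^{O(1)}}\delta$. On the rest, $|f|$ has a positive minimum, which (S1) and (S2) bound from below.

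Up to a null set, only points with $0<\alpha<\beta<1$ contribute to $g$. Such a point is one of the two intersection points of the circles about $T(\alpha)$ and $T(\beta)$. By a change of variables,
$$g(x,y)=\iint_{u>x,\ v<y}\omega_0(u,v)\,du\,dv .$$
Here $\omega_0$ is a sum of two terms. Each is a piecewise constant density times the absolute Jacobian of one intersection point as a function of $(u,v)$. This Jacobian is an expression in square roots. Its denominators are powers of $\ell=\|T(u)-T(v)\|$ and of $\sqrt{4r^2-\ell^2}$.

We modify $\omega_0$ in three steps. First discard the demand for which $\ell^2(4r^2-\ell^2)<\theta$. Then approximate the rest by a nonnegative piecewise polynomial, as in Lemma 6. Finally multiply by $\min(1,|Q|/\theta')$, where the nonzero polynomial $Q$ vanishes on the boundaries of all pieces. By the observation, suitable $\theta$ and $\theta'$ of polynomial length give a function $\omega_1\ge0$ with $\|\omega_1-\omega_0\|_1\le\varepsilon$. It is continuous, piecewise polynomial and supported in $[0,1]^2$. Put
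$$h(x,y)=\iint_{u>x,\ v<y}\omega_1+\varepsilon(x-y)^2 .$$
Since $\omega_1$ is Lipschitz with constant $2^{(L+b)^{O(1)}}$, all claims except (R3) follow.

On each cell of a cylindrical decomposition, $\partial_1h$ is a polynomial plus polynomially many bounded semi-algebraic functions of $x$. These are antiderivatives of $\omega_1$ evaluated at cell boundaries. Approximate them by Lemma 5. On the short exceptional intervals, freeze $x$ at a nearby value and use (R1). The argument for $\partial_2h$ is symmetric. □

## 3. Ordered solutions along a polygonal line

Fix a $\lambda$-regular function $h$ and an integer $m\le\lambda$. For $x=(x_0,\dots,x_m)$ put
$$\mathrm{res}_i(x)=\partial_2h(x_{i-1},x_i)+\partial_1h(x_i,x_{i+1}),\qquad0<i<m .$$
We use the following terms. Distances are in the maximum norm, and vectors are ordered coordinatewise.

- A *$\delta$-orbit* is a vector in $[-1,2]^{m+1}$ with all $|\mathrm{res}_i|\le\delta$. An *orbit* is a 0-orbit.
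- A *fan* is a list of orbits in $[0,1]^{m+1}$, each exceeding its predecessor by at least $1/\Lambda$ in every coordinate. It has at most $\Lambda+1$ members.
- A *run* is a set of consecutive members of a fan.
- A *sheet* is a polynomial map $[-1,1]^2\to\mathbb R^{m+1}$, or its image.

An orbit is determined by $(x_0,x_1)$, so the orbits form a surface. Eliminating the variables one by one bounds its complexity only exponentially in $m$. We show that a fan meets only a quasi-polynomial part of this surface. The first two lemmas are purely geometric.

**Lemma 8.** Let $Q(x,y)$ be a nonzero polynomial, and let $z_1<\dots<z_N$ be strictly ordered points of $\mathbb R^2$ with $Q(z_a)\ne0$. Let $Q$ and each point have complexity at most $D$, and let $R\ge2$. If $N\ge(D+R)^c$ for a suitable constant $c$, then two of the points are the values at $s=0$ and $s=1$ of a curve $(x(s),y(s))$ with these properties:

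- it is holomorphic on $|s|<R$, real for real $s$, and algebraic of degree $(\deg Q+2)^{O(1)}$;
- $x'$, $y'$ and $Q(x,y)$ have no zero on this disc.

*Proof.* Let $g_1,g_2,\dots$ be the complex roots of $Q(x,\cdot)$. Let $\Xi\subset\mathbb C$ consist of 0, the zeros of the leading coefficient of $Q$, and the zeros of the critical polynomials of the functions $g_a$, $g_a+g_b-2g_c$ and $g_a'+g_b'$. By resultants, $\Xi$ has complexity $D^{O(1)}$.

For each point $(x,y)$, let $\xi$ be the number nearest to $x$ among the real parts of elements of $\Xi$. At most $|\Xi|$ points have $x=\xi$. Classify the others by $\xi$ and by the value of $x-\xi$ up to a factor $1+(D+R)^{-c'}$, where $c'$ is a large constant. By (S2) there are polynomially many classes. Keep the largest one. Its abscissas lie in an interval $I$ with $\mathrm{dist}(I,\Xi)\ge\frac12(D+R)^{c'}|I|$. If $Q$ does not depend on $y$, a straight line now suffices.

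Otherwise, on $I$ the real part of each root has the form $\rho=(g_a+g_b)/2$, so it extends holomorphically. By Lemma 4, $\rho'$ and all $\rho-g_c$ are $\frac1{10}$-steady on discs of radius $R|I|$ centered in $I$.

For each point choose the function $\rho$ with $\rho(x)$ nearest to $y$, and put $t=y-\rho(x)$. By (S2) and the pigeonhole principle, two points $(x_1,y_1)<(x_2,y_2)$ share $\rho$ and satisfy $|t_2-t_1|\le|t_1|/(8R)$. Denote their differences by $\Delta x,\Delta y,\Delta t$. We use a curve
$$x(s)=x_1+s\Delta x,\qquad y(s)=\rho(x(s))+t(s),\qquad t(0)=t_1,\quad t(1)=t_2,\quad|t'|\le4|\Delta t|.$$

Every such curve avoids $Q=0$. Indeed, let $\ell=|y_1-g_c(x_1)|>0$. By the choice of $\rho$ we have $|t_1|\le\ell$, and hence $|\rho(x_1)-g_c(x_1)|\le2\ell$. So $y-g_c(x)$ changes by at most $\ell/2+\ell/5$ along the curve.

It remains to choose $t(s)$ so that $y'\ne0$. Put $A=|\rho'(x_1)|\Delta x$. If $A\le2\Delta y$, take $t(s)$ linear. Then $|y'-\Delta y|\le A/5<\Delta y$. If $A>2\Delta y$, take $y(s)$ linear. Then $|\Delta t|\ge0.4A$ and $|t'|\le1.6A$, as required. □

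**Lemma 9.** Let $U\subseteq\mathbb R^2$. Let $X=(X_0,\dots,X_m)$ and $F_1,\dots,F_n$ be semi-algebraic on $U$, where $(X_0,X_1)$ is the identity. Let $0<\eta<1$, and let $D$ bound $1/\eta$ and the total complexity. There is an algebraic curve $\Gamma$ of degree $D^{O(1)}$ with the following property.

Take $(D+D')^c$ rational points of $U\setminus\Gamma$, each of length at most $D'$, whose images under $X$ are strictly ordered. Here $c$ is a suitable constant. Then two of them are joined, from the lower to the higher, by a path $[0,1]\to U$ along which all $X_l$ and $F_l$ extend holomorphically to $|s|<30$. On this disc all $dX_l/ds$ and all $F_l$ are $\eta$-steady.

*Proof.* For each pair $i\ne j$, split $U$ by (S1) into a subset of a curve and $D^{O(1)}$ open pieces. We require that on each piece all functions are analytic, and that $(X_i,X_j)$ is either everywhere singular or a diffeomorphism onto its image.

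In the second case use $(x,y)=(X_i,X_j)$ as coordinates. Let $Q(x,y)$ be the product of the critical polynomials of all $X_l$, $\partial_xX_l$, $\partial_yX_l$ and $F_l$, and of a nonzero polynomial vanishing on the boundary of the image. Let $\Gamma$ contain all the curves above and the preimages of all sets $Q=0$.

At a point outside $\Gamma$ the differentials $dX_0,\dots,dX_m$ span the plane. Hence there is an independent pair $dX_i,dX_j$ such that one of the following holds:

(a) every $dX_l$ is a nonnegative combination of the pair;

(b) some $dX_l$ is a nonpositive combination of the pair.

Indeed, (a) holds for the extreme pair if the differentials lie in an open half-plane. Otherwise 0 is a convex combination of at most three of them, which gives (b).

Keep a largest class of points that share the pair, the piece and the alternative. Apply Lemma 8 to this class, with $R$ a large power of $D$. For $s\in[0,1]$ the curve stays in the image of the piece, so it lifts to $U$. All functions listed in $Q$ extend along the disc. By Lemma 4, they and $x',y'$ are $\eta/3$-steady on $|s|<30$. On $[0,1]$ we have $x',y'>0$, and
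$$dX_l/ds=\partial_xX_l\cdot x'+\partial_yX_l\cdot y'.$$
In case (b), some $X_l$ would not increase along the path, contrary to the strict order. In case (a), both terms are $\eta$-steady and nonnegative at $s=0$. So their sum is $\eta$-steady. □

We now return to $h$. Put $\eta=1/(C_0m)$ and $M=\lceil C_0\lambda^2/\eta\rceil$, where $C_0$ is a large constant.

Take a cylindrical decomposition of $[-1,2]^2$ on whose parts $\omega$ is a polynomial and varies by a factor of at most 2. Divide each two-dimensional part into $M$ layers of equal vertical height. Then cut by vertical lines so that all boundaries are monotone. This yields $\nu=\lambda^{O(1)}$ *cells*. Each meets every horizontal and every vertical line in a connected set.

Let $(x,y)$ and $(x,y')$ lie in one cell, with polynomial $\omega^*$. Markov's inequality on the undivided vertical fiber gives
$$|\partial_2^j\omega^*(x,y)|\,|y-y'|^j\le2\omega(x,y)\,(2\lambda^2/M)^j\qquad(j\ge1).\tag{2}$$

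Number the cells so that the numbers increase upwards on every vertical line. The *type* of $x$ is the vector of the numbers of the cells containing $(x_0,x_1),\dots,(x_{m-1},x_m)$. A set of pairwise comparable types has at most $m\nu$ elements.

Let $\mathcal F$ consist of the polynomials describing the cells, together with all $\partial_2^j\omega^*$ for $j\ge0$. A *$\delta$-arc* is a holomorphic map $\gamma:\{|s|<30\}\to\mathbb C^{m+1}$ such that

- $\gamma(s)$ is a $\delta$-orbit for $s\in[0,1]$;
- $\gamma_i(1)-\gamma_i(0)\ge1/(2\Lambda)$ for all $i$;
- all $\gamma_i'$ and all $f(\gamma_{i-1},\gamma_i)$ with $f\in\mathcal F$ are $\eta$-steady.

The type of $\gamma(s)$ is constant on $[0,1]$, and we call it the type of the arc.

**Lemma 10.** Let $0<\delta<1$ and let $\gamma$ be a $\delta$-arc of type $\sigma$. Let $Y$ be a finite set of $\delta$-orbits between $\gamma(0)$ and $\gamma(1)$, each of a type equal to $\sigma$ or incomparable with $\sigma$. Then $Y$ lies within $\Lambda^{O(m)}\delta$ of one sheet of complexity $(\lambda+\log\frac1\delta)^{O(1)}$.

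*Proof.* Write $x\in Y$ as $x_i=\gamma_i(s_i)$ with $s_i\in[0,1]$, and put $e_i=s_i-s_{i-1}$. Define
$$C_i(s,s')=\omega(\gamma_{i-1}(s),\gamma_i(s'))\,\gamma_{i-1}'(s)\,\gamma_i'(s').$$
On $[0,1]^2$ these functions lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. The vectors $x$ and $\gamma(s_i)$ agree in coordinate $i$. Comparing their residuals gives
$$\int_{s_i}^{s_{i+1}}C_{i+1}(s_i,u)\,du-\int_{s_{i-1}}^{s_i}C_i(u,s_i)\,du=\gamma_i'(s_i)\bigl(\mathrm{res}_i(\gamma(s_i))-\mathrm{res}_i(x)\bigr)=O(\delta).\tag{3}$$

*Close and distant members.* Call $x$ close if some $|e_i|\le\Lambda^c\delta$, for a large constant $c$, and distant otherwise. If $x$ is close, (3) bounds all $|e_i|$ by $\Lambda^{O(m)}\delta$. So $x$ is within $\Lambda^{O(m)}\delta$ of $\gamma(s_0)$.

If $x$ is distant, the right side of (3) is less than $\eta$ times either integral in modulus. So all $e_i$ have the same sign. The points $(x_{i-1},x_i)$ then lie all vertically above, or all vertically below, the points $(\gamma_{i-1}(s_{i-1}),\gamma_i(s_{i-1}))$. The type of $x$ is therefore comparable with $\sigma$, and hence equals $\sigma$.

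If no member is distant, a Taylor polynomial of $\gamma$ is the required sheet. Otherwise let $\tau_i$ be the maximum of $|e_i|$ over the distant members.

*A complex tube.* Define $C_i^*$ like $C_i$, but with the polynomial $\omega^*$ of cell $\sigma_i$. Put $c_i=C_i(0,0)$. We claim that
$$C_i^*(s,s')=c_i(1+O(\eta))\quad\text{for complex }|s|,|s'|<30\text{ with }|s-s'|\le30\tau_i.\tag{4}$$
To see this, apply (2) to a member attaining $\tau_i$ and the point of the arc on the same vertical line. By steadiness, the resulting bound holds on the whole disc:
$$|\partial_2^j\omega^*(\gamma_{i-1}(s),\gamma_i(s))|\,(\tau_i\gamma_i'(0)/2)^j\le8\,\omega(\gamma_{i-1}(0),\gamma_i(0))\,(2\lambda^2/M)^j .$$
Also $|\gamma_i(s')-\gamma_i(s)|\le60\tau_i\gamma_i'(0)$. Taylor expansion of $\omega^*$ in its second variable now gives (4).

For a distant member, the two integrals in (3) run along a vertical and a horizontal segment. Each segment has both ends in one cell, so we may replace $C$ by $C^*$. Thus $c_{i+1}e_{i+1}=c_ie_i(1+O(\eta))$, and all $|c_ie_i|$ agree within a factor 2. Put $J=c_1\tau_1$ and consider a member attaining $\tau_1$. Since its $e_i$ have one sign, $\sum|e_i|\le1$. Hence
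$$J/c_i\le2\tau_i,\qquad\sum_iJ/c_i\le2.\tag{5}$$

*The sheet.* For complex $|s|,|t|\le2$ put $S_0=s$ and $S_1=s+t\tau_1$. Define $S_{i+1}$ by equation (3), with $C^*$ in place of $C$ and with right side zero.

Suppose $S_0,\dots,S_i$ are defined and $|c_j(S_j-S_{j-1})|\le4J$ for $j\le i$. By (5), $|S_i|\le10$. By (4) and (5), the map
$$z\mapsto\int_{S_i}^{S_i+z}C_{i+1}^*(S_i,u)\,du$$
has derivative $c_{i+1}(1+O(\eta))$ on $|z|\le8J/c_{i+1}$. So the equation has a unique solution in this disc, and it is holomorphic in $(s,t)$. It satisfies
$$c_{i+1}(S_{i+1}-S_i)=c_i(S_i-S_{i-1})(1+O(\eta)).$$
The initial modulus is at most $2J$, so the bound $4J$ persists for all $m$ steps.

The map $(s,t)\mapsto(\gamma_i(S_i))_i$ is therefore holomorphic and $O(1)$ on the bidisc of radius 2. It is real for real arguments. A rounded Taylor polynomial of degree $O(1+\log\frac1\delta)$ approximates it within $\delta$ on $[-1,1]^2$. This is our sheet.

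At $t=0$ the map equals $\gamma(s)$, which accounts for the close members. For a distant member take $s=s_0$ and $t=e_1/\tau_1$. The sequences $s_i$ and $S_i$ start alike and satisfy the same recursion up to $O(\delta)$. By (4) and Cauchy's estimates, the partial derivatives of the two integrals are $O(c_{i+1})$ and $O(c_i)$, respectively. So each step amplifies the error by at most $\Lambda^{O(1)}$, and $|s_i-S_i|\le\Lambda^{O(m)}\delta$. □

In the next lemma only the number of runs depends on $D$. This is what allows us to iterate it.

**Lemma 11.** There is a constant $C$ such that the following holds for $m\ge2$ and $0<\delta\le\Lambda^{-Cm}$. Let a fan lie within $\delta$ of the union of the images of polynomial maps $[-1,1]^4\to\mathbb R^{m+1}$ of total complexity $D$. Then the fan can be cut into $(D+\lambda+\log\frac1\delta)^{O(1)}$ runs. Each run lies within $\Lambda^{Cm}\delta$ of at most $m\nu$ sheets of complexity $(\lambda+\log\frac1\delta)^{O(1)}$.

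*Proof.* Here "polynomial" refers to $D+\lambda+\log\frac1\delta$. We may assume that $\delta$ is a power of 2. By (R3), approximate the residuals within $\delta$ by semi-algebraic functions.

For $p\in\mathbb R^2$ consider the vectors $(p,P_2(q),\dots,P_m(q))$, where $P$ is one of the given maps and $q\in[-1,1]^4$. Let $U$ be the set of those $p$ for which one such vector lies in $[-1,2]^{m+1}$ and has all approximate residuals at most $10\Lambda\delta$ in modulus. Let $X(p)$ be such a vector, chosen semi-algebraically. Only a fixed number of variables is involved, so $X$ has polynomial complexity. Its values are $11\Lambda\delta$-orbits.

If $p$ is within $\delta$ of $(x_0,x_1)$ for a member $x$ of the fan, then $p\in U$. By (R1) and (R2), the differences $\Delta_i=|X_i(p)-x_i|$ satisfy
$$\Delta_{i+1}/\Lambda\le2\Lambda\Delta_i+\Lambda\Delta_{i-1}+11\Lambda\delta .$$
So they are all at most $\Lambda^{O(m)}\delta$.

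Apply Lemma 9 to $X$ and the functions $f(X_{i-1},X_i)$ with $f\in\mathcal F$. For each member choose such a point $p$ that is rational, of polynomial length and outside $\Gamma$. Replace the member by $X(p)$. For large $C$ all gaps remain at least $1/(2\Lambda)$. Lemma 9 now gives a polynomial number $N$ such that any $N$ members contain the two ends of an $11\Lambda\delta$-arc. In particular, fewer than $N$ types occur.

The *span* of an arc consists of all members between its ends, ends included. Fix a type, and suppose that $n\ge N$ members of this type are not yet in the span of a chosen arc of this type. Select $N$ of them, evenly spaced in their order, and choose an arc joining two of these. Its span contains at least $n/N$ of the $n$ members. After $O(N\lambda)$ repetitions fewer than $N$ members are left over. Do this for every type.

Cut the fan before and after each end of an arc and each leftover member. This gives polynomially many runs. A run with one member needs only a constant sheet. In any other run, each member has an arc of its own type whose span contains the whole run.

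Among the types of the arcs spanning such a run, choose a maximal pairwise comparable set, and one arc for each chosen type. There are at most $m\nu$ of them. By maximality, the type of each member of the run is equal to or incomparable with one of the chosen types. Lemma 10 supplies the sheets. □

**Theorem 3.** Let $h$ be $\lambda$-regular and $2\le m\le\lambda$. Every fan lies within $1/\Lambda$ of $\lambda^{O(\log m)}$ sheets of complexity $\lambda^{O(1)}$.

*Proof.* Halve the index range recursively, with the halves sharing one index, until each block is a pair $(i-1,i)$. There are $j=\lceil\log_2m\rceil$ levels. The restriction of the fan to a block is again a fan. For a pair, one run and the identity sheet suffice. Start with the error bound $\delta=\Lambda^{-Cm(j+1)}$.

Suppose each half of a block has been cut into at most $G$ runs, each near $\lambda^{O(1)}$ sheets. Both partitions refer to the same order, so their common refinement has at most $2G$ runs. Each of these lies near the concatenations of a left and a right sheet, where the shared coordinate is taken from the left. These are maps on $[-1,1]^4$ of total complexity $\lambda^{O(1)}$.

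Apply Lemma 11 to each run. The block is cut into $2G\lambda^{O(1)}$ runs. The number and complexity of the sheets per run obey the same bounds as before, and the error grows by at most $\Lambda^{Cm}$. After $j$ levels the claim follows. □

## 4. Dynamic programming approach

Theorem 3 implies that the value functions have short descriptions.

**Lemma 12.** Let $k\le K$ and $\varepsilon=2^{-b}$. There is a partition of $[0,1]$ into $(L+K+b)^{O(\log K)}$ dyadic intervals, of length at least $2^{-(L+b)^{O(1)}}$, on each of which $V_k$ is within $\varepsilon$ of a polynomial of degree at most $d=(L+b)^{O(1)}$.

*Proof.* It suffices to find a function $W$ of complexity $(L+K+b)^{O(\log K)}$ within $\varepsilon/2$ of $V_k$. Lemma 5 then applies, and on its short intervals the Lipschitz function $V_k$ is nearly constant. For $k\le3$, Lemma 6 and (S1) provide $W$. Let $k\ge4$.

Put $\varepsilon'=\varepsilon2^{-(L+K)^c}$ for a large constant $c$. Take $h$ from Lemma 7 with accuracy $\varepsilon'$, and let $\Lambda_0$ be its regularity constant. For each multiple $y$ of $\varepsilon'$ in $[0,1]$, minimize
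$$g^-(x_1)+\sum_{i=2}^kh(x_{i-1},x_i)\qquad\text{over }x\in[0,1]^k\text{ with }x_k=y .$$
The objective is submodular. So the coordinatewise minimum of minimizers for $y\le y'$ is a minimizer for $y$. Hence there is a least minimizer $x(y)$, and it is nondecreasing in $y$.

By the projection property in Lemma 7, $x(y)$ remains optimal when $x_2,\dots,x_{k-1}$ range over $\mathbb R$. Its residuals at these indices therefore vanish. For the difference $\Delta\ge0$ of two such minimizers, (R1) and (R2) give $\Delta_{i+1}/\Lambda_0\le2\Lambda_0\Delta_i$ for $2\le i<k$. Thus $\Delta_i\ge\varepsilon'(2\Lambda_0^2)^{-K}$ for $i\ge2$. So the vectors $(x_2(y),\dots,x_k(y))$ form a fan for some $\lambda=(L+K+b)^{O(1)}$ with $1/\Lambda\le\varepsilon'$.

Take the sheets $P=(P_2,\dots,P_k)$ of Theorem 3, and approximations $\tilde g,\tilde g^-$ within $\varepsilon'$. Define
$$W(y)=\inf_{P,\,q,\,x_1}\Bigl(\tilde g^-(x_1)+\tilde g(x_1,P_2(q))+\tilde g(P_2(q),P_3(q))+\dots+\tilde g(P_{k-1}(q),y)\Bigr),$$
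with all arguments projected to $[0,1]$. Only four real variables occur, so $W$ has the required complexity.

Every term of the infimum describes a feasible solution, so $W\ge V_k-K\varepsilon'$. Conversely, some sheet passes near the minimizer for a grid point next to $y$. This gives $W\le V_k+2^{L^{O(1)}}K\varepsilon'$. □

The algorithm never constructs fans or sheets. It runs the recursion for $V_k$ and compresses the result after each step.

**Algorithm: Approximating the efficient points of (BSL-R)**

**Input:** An instance satisfying (C), and integers $K\ge2$ and $b$.

**Output:** For each $k\le K$, a value and a set of stops as in Theorem 1.

**Step 1.** Put $\varepsilon=2^{-b-cK}$ for a large constant $c$, and $e_k=12^k\varepsilon$. Let $d$ be the degree bound of Lemma 12 for this $\varepsilon$. Compute $\tilde g$ and $\tilde g^\pm$ within $\varepsilon$. Set $W_1=\tilde g^-$ and $k=1$.

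**Step 2.** Starting from $I=[0,1]$, treat a dyadic interval $I$ as follows.

- Evaluate $W_k$ within $\varepsilon$ at $2d^2+1$ equally spaced points of $I$.
- By linear programming, look for a polynomial $p$ of degree at most $d$ within $2e_k$ of these values.
- If one is found and $|p-W_k|\le10e_k$ on all of $I$, set $\tilde V_k=p$ on $I$. Otherwise bisect $I$ and treat both halves.

**Step 3.** If $k<K$, compute $W_{k+1}(y)=\inf_x(\tilde V_k(x)+\tilde g(x,y))$, increase $k$, and go to Step 2.

**Step 4.** For each $k$, choose $x_k$ to minimize $\tilde V_k+\tilde g^+$ within $\varepsilon$. For $i=k-1,\dots,1$, choose $x_i$ to minimize $\tilde V_i(x)+\tilde g(x,x_{i+1})$ within $\varepsilon$. Round each $x_i$, as soon as it is chosen, to $(L+K+b)^{O(1)}$ bits. Output the stops $T(x_i)$ and the value given by the formula in Lemma 6.

*Proof of Theorem 1.* We have $|W_1-V_1|\le e_1$. If $|W_k-V_k|\le e_k$, Step 2 ensures $|\tilde V_k-V_k|\le11e_k$. Step 3 then gives $|W_{k+1}-V_{k+1}|\le11e_k+\varepsilon\le e_{k+1}$. Since $V_i$, $g$ and $g^+$ are Lipschitz, each choice in Step 4 loses $O(e_K)$, including the rounding. The total error $O(Ke_K)$ is at most $2^{-b}$ for large $c$.

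For the running time, let $I$ be an interval of the partition in Lemma 12, with polynomial $p^*$. Then $p^*$ is feasible for the linear program. Any feasible $p$ is within $4e_k$ of $p^*$ at the sample points. By Markov's inequality it is within $8e_k$ of $p^*$ on $I$, and hence within $10e_k$ of $W_k$. So $I$ is never bisected.

Consequently Step 2 treats $(L+K+b)^{O(\log K)}$ intervals. The linear programs, and hence the coefficients of $\tilde V_k$, have length polynomial in $L+K+b$, independently of earlier rounds. All other operations are semi-algebraic computations in a fixed number of variables. By (S1) they take time polynomial in the descriptions of $\tilde V_k$, $\tilde g$ and $\tilde g^\pm$. □

## 5. Conclusion

Along a line satisfying (C), passing from demand points to demand regions changes the complexity of stop location. The trade-off between the number of stops and the covered population can be computed to $b$ bits in quasi-polynomial time. Under ETH the exponent must grow like the logarithm of the number of stops, already for equal discs on a straight track and uniform population.

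Three questions remain open. We do not decide exactly whether $\mathrm{OPT}(k)$ exceeds a given rational number. The constants in the two exponents do not match. Finally, the hard instances use polygons of very different scales, so the problem may be easier for regions whose coordinates are small integers.
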